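# Importance Sampling for a Single Neuron: The Optimal Power of the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Leverage score sampling solves linear least squares to relative error with a nearly linear number of points. Its extension to nonlinear models by Rajmohan and Roosta is quadratic in the dimension $d$ and carries a data-dependent additive error. We determine what relative error costs for a neuron with a standard smooth activation, bounded inputs and weights, and arbitrary labels. The optimal sample size is $\Theta(d^{\nu}\log d/\varepsilon^2)$, where $\nu$ is the largest number of times the activation takes a single value. The exponent is 1 for sigmoid and tanh. On a large enough parameter ball, it is 2 for SiLU and GELU, and 3 for part of the Swish-type family that Rajmohan and Roosta study. Parameter-independent scores attain these bounds, and no weighted subset has a smaller exponent. We also show that the scores for SiLU and GELU must depend on the labels.

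## 1 Introduction

Fitting a single neuron to data $(\mathbf x_i,y_i)\in\mathbb R^d\times\mathbb R$ means solving
$$
\min_{\boldsymbol\theta\in\mathcal C}\Big\{\mathcal L(\boldsymbol\theta)=\sum_{i=1}^n f_i(\boldsymbol\theta)^2\Big\},\qquad f_i(\boldsymbol\theta)=\phi(\langle\mathbf x_i,\boldsymbol\theta\rangle)-y_i. \tag{1}
$$
We assume that $\|\mathbf x_i\|\le1$ and that $\mathcal C$ is a nonempty compact subset of the Euclidean ball $\mathcal B_R$ of radius $R$. The activation $\phi$ is nonconstant and real analytic on a neighborhood of $[-R,R]$. The labels are arbitrary.

To reduce the data, one replaces $\mathcal L$ by $\mathcal L_{\mathbf w}=\sum_iw_if_i^2$ with sparse weights $\mathbf w\ge0$. Importance sampling draws $s$ independent indices from a distribution $\boldsymbol\tau$ and adds $1/(s\tau_i)$ to $w_i$ each time $i$ is drawn. Let $\boldsymbol\theta^\star$ solve (1). The goal is that every minimizer $\boldsymbol\theta^\star_{\mathbf w}$ of $\mathcal L_{\mathbf w}$ over $\mathcal C$ satisfy
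$$
\mathcal L(\boldsymbol\theta^\star_{\mathbf w})\le(1+\varepsilon)\,\mathcal L(\boldsymbol\theta^\star). \tag{2}
$$

Rajmohan and Roosta (2025) define nonlinear leverage scores $\tau_i(\boldsymbol\theta)$ through an adjoint operator. If $\beta\tau_i(\boldsymbol\theta)\le\tau_i$ throughout $\mathcal C$, their Theorem 3.1 gives excess loss $\mathcal O(\varepsilon)$ from $\widetilde{\mathcal O}(d^2/(\beta\varepsilon^2))$ samples. The constant in the excess loss includes a Lipschitz constant of the sampled loss, which grows with the data. Their main single-neuron example is the Swish-type activation
$$
\phi(t)=t\big(\sqrt{c_1}+(\sqrt{c_2}-\sqrt{c_1})\,\sigma(\zeta t)\big),\qquad \sigma(t)=1/(1+e^{-t}), \tag{3}
$$
with $0\le c_1<c_2$. For it they obtain a constant $\beta$, by a computation in which the labels do not appear.

We ask how far such a guarantee can be improved when labels are present and the additive term is removed. Within the family (3), the optimal power of $d$ turns out to be 1, 2 or 3, depending on $c_1/c_2$.

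**Contributions.**

1. For every analytic activation, we construct parameter-independent scores that achieve (2) with $\mathcal O(d^\nu\log d/\varepsilon^2)$ samples. Here $\nu$ is the valency of Definition 3.1. The bound does not depend on $n$, the labels, or the conditioning of the data.
2. We prove a matching lower bound for every sampling distribution, under a condition on the level sets of $\phi$. For large enough $R$, the condition holds for sigmoid, tanh, softplus, GELU and the whole family (3). Arbitrary weighted subsets then need $\Omega(d^\nu)$ points.
3. We show that labels can force $\beta=\mathcal O(d^{-2})$ for (3), that label-blind selection needs $\Omega(d^3)$ points for SiLU and GELU, and that smooth networks of width $m$ need $\binom{d-1}{m}$ points.

**Notation.** Vectors and matrices are bold, and $\|\cdot\|$ is the Euclidean or spectral norm. The matrix $\mathbf X$ has rows $\mathbf x_i$. Constants $c,C$, and those hidden in the asymptotic notation of our results, depend only on $\phi$ and $R$. We take $d\ge2$.

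## 2 Background and Related Work

**Sampling in Linear and Polynomial Models.** Leverage score sampling for least squares goes back to Drineas et al. (2006). For the loss $t^{2k}$, Schechtman (2011) lifts the data to polynomials of degree $k$ and retains $\mathcal O(d^k/\varepsilon^2)$ rows. This power of $d$ is necessary (Bennett et al., 1977). One of our two constructions adapts the standard proof of that fact by nearly orthogonal vectors; see Li et al. (2021).

Jansen and Pieterse (2016, Corollary 8) reduce a system of Boolean constraints, each requiring a sum of literals to lie in a set of size $k$, to $d^k+1$ constraints. They use a polynomial that vanishes on the set. Our scores are a quantitative analogue of this idea. Our other construction uses the family of all $k$-subsets, which is the extremal example for the intersection theorem of Ray-Chaudhuri and Wilson (1975).

**Sampling in Nonlinear Models.** For Lipschitz activations, Gajjar et al. (2023, 2024) obtain constant-factor guarantees. Li and Tai (2025) obtain the factor $1+\varepsilon$ with $\widetilde{\mathcal O}(d/\varepsilon^2)$ labels. These results have an additive term proportional to $\varepsilon\|\mathbf X\boldsymbol\theta^\star\|^2$. Gajjar et al. (2023) show that, for ReLU, this term cannot be removed with polynomially many labels. For linear models with nonconvex constraints, Gajjar et al. (2026) prove an $\Omega(d/\varepsilon^2)$ label lower bound.

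The closest relative-error result is that of Jambulapati et al. (2024). Their sparsifiers have nearly linear size and cover bi-Lipschitz activations, so our case $\nu=1$ improves only logarithmic factors. Their hypotheses exclude residuals with several zeros or a multiple zero. To our knowledge, neither the upper nor the lower bound was known for SiLU, GELU, or the non-monotone members of (3).

## 3 Relative-Error Approximation: Our Approach

For a neuron, the adjoint operator amounts to the identity $\phi(t)-\phi(0)=\psi(t)\,t$, which divides out a zero at the origin. Relative error, however, is governed by the points where the residual $\phi(t)-y$ vanishes. We therefore divide out those zeros, separately for each label.

### 3.1 Valency of an Activation

**Definition 3.1 (Valency).** The valency $\nu=\nu(\phi,R)$ is the maximum, over $y\in\mathbb R$, of the number of zeros of $\phi-y$ in $[-R,R]$, counted with multiplicity.

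By Rolle's theorem, $\nu$ is at most one more than the number of zeros of $\phi'$ in $[-R,R]$, again counted with multiplicity. In particular, it is finite. The following is a uniform version of Weierstrass preparation.

**Proposition 3.1.** There is $K=K(\phi,R)$ with the following property. For every $y\in\mathbb R$, there are a real polynomial $P_y$ of degree at most $\nu$ and a $K$-Lipschitz function $g_y:[-R,R]\to[1,K]$ such that
$$
(\phi(t)-y)^2=P_y(t)^2\,g_y(t)\qquad(|t|\le R).
$$

*Proof.* See Appendix A.1. ∎

The lower bounds use zeros that are equally spaced, where the spacing may be zero.

**Definition 3.2 (Progression).** A $k$-progression is a pair $(r,h)$ with $|r|+k|h|<R$ that satisfies one of the following conditions, with $y=\phi(r)$.

- *Proper:* $h\ne0$, $\phi(r+jh)=y$ for $0\le j<k$, and $\phi(r+kh)\ne y$.
- *Confluent:* $h=0$, and $r$ is a zero of $\phi-y$ of multiplicity exactly $k$.

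If $\phi'$ has no zero in $[-R,R]$, then $\nu=1$ and $(0,0)$ is a 1-progression.

**Example 3.1 (Swish-type activations).** For $\zeta\neq0$, rescaling the input and output turns (3) into
$$
\phi_\alpha(t)=\alpha t+t\sigma(t),\qquad \alpha=\sqrt{c_1}/(\sqrt{c_2}-\sqrt{c_1})\ge0.
$$
We have $\phi_\alpha''(t)=\sigma'(t)\,(2-t\tanh(t/2))$. Its only zeros are the simple zeros $\pm t_1$, where $t_1\approx2.399$. Hence $\phi_\alpha'$ decreases from $\alpha$ at $-\infty$ to $\alpha-\alpha_0$ at $-t_1$, where
$$
\alpha_0=(t_1-2)/4\approx0.0998.
$$
It then increases until $t_1$, and finally decreases to $1+\alpha$. There are four cases.

- If $\alpha>\alpha_0$, then $\phi_\alpha'>0$ and $\nu=1$.
- If $\alpha=0$, the activation is SiLU. Its derivative has exactly one zero, $t_0\approx-1.278$, which is simple. For $R>|t_0|$ we get $\nu=2$. The two preimages of a level slightly above $\phi_0(t_0)$ give a proper 2-progression.
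- If $\alpha=\alpha_0$, the only zero of $\phi'_\alpha$ is a double zero at $-t_1$. For $R>R_\alpha:=t_1$, we get $\nu=3$ and a confluent 3-progression.
- If $0<\alpha<\alpha_0$, then $\phi_\alpha'$ has exactly two zeros, both simple, so $\nu\le3$.

In the last case, $\phi_\alpha(t)\to\pm\infty$ as $t\to\pm\infty$. Each $y$ between the two critical values therefore has preimages $r_1\le r_2\le r_3$, which depend continuously on $y$. The quantity $r_1-2r_2+r_3$ is negative at the lower critical value, where $r_2=r_3$. It is positive at the upper one, where $r_1=r_2$. So it vanishes at some level strictly between them. At that level, $(r_3,\,r_2-r_3)$ is a proper 3-progression whenever $R>R_\alpha:=|r_3|+3(r_3-r_2)$, and then $\nu=3$.

**Example 3.2 (GELU).** Let $\phi(t)=t\Phi(t)$, where $\Phi$ is the standard normal distribution function. Then $\phi''(t)=(2-t^2)\Phi'(t)$, and $\phi'$ has limits $0$ at $-\infty$ and $1$ at $+\infty$. As for SiLU, $\phi'$ has exactly one zero, $t_0\approx-0.752$, which is simple. For $R>|t_0|$, we get $\nu=2$ and a proper 2-progression.

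### 3.2 Parameter-independent Scores

**Definition 3.3 (Lifted leverage scores).** The lifted dual matrix $\mathbf A$ has $n$ rows and $\binom{d+\nu}{\nu}$ columns. Its $i$th row lists the coefficients of the polynomial $\boldsymbol\theta\mapsto P_{y_i}(\langle\mathbf x_i,\boldsymbol\theta\rangle)$. With $D=\operatorname{rank}\mathbf A$, the lifted leverage scores are
$$
\tau_i=\langle\mathbf e_i,\mathbf A\mathbf A^\dagger\mathbf e_i\rangle/D.
$$

A zero row of $\mathbf A$ corresponds to a residual that vanishes on $\mathcal B_R$, so we discard such rows. Let the columns of $\mathbf Q\in\mathbb R^{n\times D}$ be an orthonormal basis for the range of $\mathbf A$. Write the $i$th row of $\mathbf Q$ as $\sqrt{D\tau_i}\,\mathbf u_i$, where $\|\mathbf u_i\|=1$. Then
$$
\sum_i\tau_i\mathbf u_i\mathbf u_i^\top=\mathbf I/D. \tag{4}
$$

For each $\boldsymbol\theta\in\mathcal B_R$, the vector $(P_{y_i}(\langle\mathbf x_i,\boldsymbol\theta\rangle))_i$ equals $\mathbf Q\mathbf v$ for some $\mathbf v$. Since $g_{y_i}\ge1$, we have $\|\mathbf v\|^2\le\mathcal L(\boldsymbol\theta)$. Moreover,
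$$
f_i(\boldsymbol\theta)^2/\tau_i=D\,H_i(\mathbf v,\boldsymbol\theta),\qquad H_i(\mathbf v,\boldsymbol\theta):=\langle\mathbf u_i,\mathbf v\rangle^2\,g_{y_i}(\langle\mathbf x_i,\boldsymbol\theta\rangle).
$$
For sampled indices $i_1,\dots,i_s$, let $\mathbf v$ and $\boldsymbol\theta$ vary independently and define
$$
Z=\sup_{\|\mathbf v\|\le1,\ \boldsymbol\theta\in\mathcal B_R}\Big|\sum_{j=1}^s\big(H_{i_j}(\mathbf v,\boldsymbol\theta)-\mathbb EH_{i_j}(\mathbf v,\boldsymbol\theta)\big)\Big|.
$$
Homogeneity in $\mathbf v$ gives
$$
|\mathcal L_{\mathbf w}(\boldsymbol\theta)-\mathcal L(\boldsymbol\theta)|\le(DZ/s)\,\mathcal L(\boldsymbol\theta)\qquad\text{for all }\boldsymbol\theta\in\mathcal B_R. \tag{5}
$$
A union bound over a net of parameters would lose a factor $d$ here and give the wrong exponent. The next proposition avoids this loss.

**Proposition 3.2.** Let $\varepsilon,\delta\in(0,1)$. If $s\ge CD\log(d/\delta)/\varepsilon^2$, then $Z\le\varepsilon s/D$ with probability at least $1-\delta$.

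*Proof.* See Appendix A.2. ∎

### 3.3 Lower Bounding the Sample Size

Fix a $k$-progression $(r,h)$, and give every point the label $y=\phi(r)$. We construct $N=\Theta(d^k)$ points, each of which is singled out by some parameter. We then show that any successful weights must be nearly equal.

#### 3.3.1 Isolating Individual Points

Given unit vectors $\mathbf z_A\in\mathbb R^{d-1}$ and $\rho\in(0,R)$, define
$$
\mathbf x_A=\Big(\sqrt{\tfrac\rho R},\ \sqrt{\tfrac{R-\rho}R}\,\mathbf z_A\Big),\qquad 
\boldsymbol\theta(b,\mathbf u)=\Big(\sqrt{\tfrac R\rho}\,b,\ \sqrt{\tfrac R{R-\rho}}\,\mathbf u\Big).
$$
Then $\|\mathbf x_A\|=1$ and $\langle\mathbf x_A,\boldsymbol\theta(b,\mathbf u)\rangle=b+\langle\mathbf z_A,\mathbf u\rangle$. Also, $\boldsymbol\theta(b,\mathbf u)\in\mathcal B_R$ whenever $|b|\le\rho$ and $\|\mathbf u\|\le R-\rho$.

We will find a constant $\Delta>0$ and, for each index $B$, a parameter $\boldsymbol\theta_B\in\mathcal B_R$ such that
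$$
\mathcal L(\boldsymbol\theta_B)=\Delta,\qquad f_A(\boldsymbol\theta_B)^2\le\frac{\Delta}{2N}\quad(A\ne B). \tag{6}
$$

*Proper progressions.* Index the points by the $N=\binom{d-1}{k}$ subsets $A\subseteq\{1,\dots,d-1\}$ of size $k$, and let $\mathbf z_A=\mathbf 1_A/\sqrt k$. We call these the *$k$-subset inputs*. For any real $b$ and $h$,
$$
\langle\mathbf x_A,\boldsymbol\theta(b,kh\,\mathbf z_B)\rangle=b+h\,|A\cap B|. \tag{7}
$$
Take $\rho=R-k|h|>|r|$ and $\boldsymbol\theta_B=\boldsymbol\theta(r,kh\,\mathbf z_B)$. If $A\ne B$, then $|A\cap B|<k$, so $f_A(\boldsymbol\theta_B)=0$. Thus (6) holds with $\Delta=(\phi(r+kh)-y)^2$.

*Confluent progressions.* Fix $\rho\in(|r|,R)$. Choose $h_0\in(0,R-\rho]$ and $a>0$ such that
$$
at^{2k}\le(\phi(r+t)-y)^2\le2at^{2k}\qquad(|t|\le h_0).
$$
For large $d$, there is a prime $q>k$ with $(d-1)/4\le q\le(d-1)/2$. Each of the $q^k$ polynomials $F$ over $\mathbb F_q$ with $\deg F\le k$ and $F(0)=0$ gives a unit vector
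$$
q^{-1/2}\big(e^{2\pi\mathrm iF(u)/q}\big)_{u\in\mathbb F_q}\in\mathbb C^q\cong\mathbb R^{2q}\subseteq\mathbb R^{d-1}.
$$
Weil's (1948) bound states that $|\sum_ue^{2\pi\mathrm iF(u)/q}|\le(\deg F-1)\sqrt q$ when $1\le\deg F<q$. Distinct vectors therefore have inner product at most $k/\sqrt q$ in absolute value. Keep $N=\lfloor q^k/(4k^{2k})\rfloor$ of them as the $\mathbf z_A$, and put $\Delta=ah_0^{2k}$.

The continuous function $t\mapsto\mathcal L(\boldsymbol\theta(r,t\mathbf z_B))$ equals $0$ at $t=0$ and is at least $\Delta$ at $t=h_0$. Choose $\boldsymbol\theta_B$ on this segment with loss exactly $\Delta$. For $A\neq B$,
$$
f_A(\boldsymbol\theta_B)^2\le2\Delta k^{2k}/q^k\le\Delta/(2N),
$$
which proves (6).

#### 3.3.2 Constraining the Weights

Let $0<\varepsilon\le1/40$. The function $(\phi(b)-y)^2$ takes every sufficiently small nonnegative value on $[-\rho,\rho]$. For large $N$, there is thus a parameter $\boldsymbol\theta_0=\boldsymbol\theta(b,\mathbf 0)$ with
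$$
f_A(\boldsymbol\theta_0)^2=\frac{\Delta}{(1+2\varepsilon)N}\qquad\text{for all }A.
$$
Let $\mathcal C$ consist of $\boldsymbol\theta_0$ and all the $\boldsymbol\theta_B$. Since $\mathcal L(\boldsymbol\theta_B)=(1+2\varepsilon)\mathcal L(\boldsymbol\theta_0)$, goal (2) requires $\boldsymbol\theta_0$ to be the unique minimizer of $\mathcal L_{\mathbf w}$.

Let $\bar w$ be the average weight, and let $B$ have the smallest weight $w_{\min}$. By (6),
$$
\mathcal L_{\mathbf w}(\boldsymbol\theta_B)=w_{\min}\Delta+\sum_{A\ne B}(w_A-w_{\min})f_A(\boldsymbol\theta_B)^2\le\frac{\Delta}{2}(w_{\min}+\bar w).
$$
On the other hand, $\mathcal L_{\mathbf w}(\boldsymbol\theta_0)\ge(1-2\varepsilon)\Delta\bar w$. Hence (2) implies
$$
w_{\min}>(1-4\varepsilon)\,\bar w. \tag{8}
$$
In particular, all $N$ weights must be positive. Independent sampling needs more than $N$ draws to achieve (8).

**Proposition 3.3.** Suppose that $N$ exceeds an absolute constant, $0<\varepsilon\le1/40$, and $s\le N\log N/(14400\,\varepsilon^2)$. For every distribution $\boldsymbol\tau$ on $N$ points, the importance sampling weights satisfy (8) with probability at most $1/2$.

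*Proof.* See Appendix A.3. ∎

We can now combine the two bounds.

**Theorem 3.1 (Main Result).** Let $\phi$ have valency $\nu$ on $[-R,R]$.

**(a)** Let $\varepsilon,\delta\in(0,1)$. For any dataset, draw $s\ge Cd^\nu\log(d/\delta)/\varepsilon^2$ samples from the lifted leverage scores. With probability at least $1-\delta$, we have $|\mathcal L_{\mathbf w}-\mathcal L|\le(\varepsilon/3)\mathcal L$ throughout $\mathcal B_R$, and (2) holds for every $\mathcal C$.

**(b)** Suppose that $\phi$ has a $k$-progression. For all $d\ge d_0(\phi,R)$ and $0<\varepsilon\le1/40$, there are a dataset and a finite set $\mathcal C\subseteq\mathcal B_R$ with two properties:

- Every weight vector satisfying (2) has at least $cd^k$ nonzero entries.
- Importance sampling from any distribution with $s\le cd^k\log d/\varepsilon^2$ achieves (2) with probability at most $1/2$.

**(c)** Suppose that $\phi$ has a proper $k$-progression and $d>k$. For $\mathcal C=\mathcal B_R$, there is a dataset of $\binom{d-1}{k}$ points with $\mathcal L(\boldsymbol\theta^\star)=0$ on which no point can be omitted. If any weight is zero, then $\mathcal L_{\mathbf w}$ has a minimizer whose full loss is a constant $\Delta(\phi,R)>0$.

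*Proof.* For (a), use (5) and Proposition 3.2 with $\varepsilon/3$ in place of $\varepsilon$. Note that $D\le\binom{d+\nu}{\nu}$ and $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$. Part (b) follows from (8) and Proposition 3.3. For (c), use the $k$-subset inputs. The parameter $\boldsymbol\theta(r,\mathbf 0)$ has zero loss. If $w_B=0$, then $\mathcal L_{\mathbf w}(\boldsymbol\theta_B)=0$, whereas $\mathcal L(\boldsymbol\theta_B)=\Delta$. ∎

Whenever $\phi$ has a $\nu$-progression, the worst-case number of importance samples needed for (2), with success probability $2/3$, is therefore
$$
\Theta\big(d^\nu\log d/\varepsilon^2\big).
$$

**Remark 3.1.** Part (c) rules out $\mathcal L(\boldsymbol\theta^\star_{\mathbf w})\le M\mathcal L(\boldsymbol\theta^\star)+\eta$ for every factor $M$ and every $\eta<\Delta$. For $\phi_\alpha$ with $0<\alpha<\alpha_0$ and $R>R_\alpha$, any guarantee using $\widetilde{\mathcal O}(d^2)$ samples must therefore keep an additive term, whatever scores it uses.

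**Remark 3.2.** The lower bounds allow the weights or probabilities to depend on the labels and on $\boldsymbol\theta^\star$. They thus apply to adjoint scores evaluated at the optimum. Part (b) is unchanged if all points are replicated equally often and copies receive equal probabilities, so it also applies when $s\ll n$.

## 4 Consequences

**Standard Activations.** Theorem 3.1 and Section 3.1 give the following sample sizes.

| Activation | Radius | Optimal sample size |
|---|---|---|
| sigmoid, tanh, softplus, $\phi_\alpha$ with $\alpha>\alpha_0$ | any $R$ | $\Theta(d\log d/\varepsilon^2)$ |
| SiLU, GELU | $R<\lvert t_0\rvert$ | $\Theta(d\log d/\varepsilon^2)$ |
| SiLU, GELU | $R>\lvert t_0\rvert$ | $\Theta(d^2\log d/\varepsilon^2)$ |
| $\phi_\alpha$ with $0<\alpha\le\alpha_0$ | $R>R_\alpha$ | $\Theta(d^3\log d/\varepsilon^2)$ |
| $t(t-1)\cdots(t-k+1)$ | $R>k$ | $\Theta(d^k\log d/\varepsilon^2)$ |

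There is also a gap that holds for all analytic activations. If $\phi'$ has no zero in $[-R,R]$, the exponent is 1. If it has a zero in $(-R,R)$, that zero gives a confluent progression and the exponent is at least 2.

**Adjoint Scores with Labels.** For $\phi_\alpha$, the dual matrix of Rajmohan and Roosta has rows $(\psi(\langle\mathbf x_i,\boldsymbol\theta\rangle)\mathbf x_i,\,-y_i)$, where $\psi=\alpha+\sigma$. Their score $\tau_i(\boldsymbol\theta)$ is the leverage score of row $i$ divided by the rank. Once the last column is present, $\beta$ need not be constant.

**Proposition 4.1.** Let $\alpha>0$, $R>\log(1+1/\alpha)$ and $d\ge4$. There is a dataset on which any distribution satisfying $\beta\tau_i(\boldsymbol\theta)\le\tau_i$ throughout $\mathcal B_R$ has $\beta\le(d+1)/\binom{d-1}{3}$.

*Proof.* With $b_0=-\log(1+1/\alpha)$, direct calculation gives
$$
\frac1{\psi(t)}=\frac1\alpha-\frac{\sigma(t-b_0)}{\alpha(1+\alpha)}.
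$$
Take a small $h>0$ and put $r=b_0-h$. The values $\sigma(-h),\sigma(0),\sigma(h)$ are equally spaced. By strict concavity on $[0,\infty)$, the value $\sigma(2h)$ does not continue this progression. Hence some affine function $\lambda$ satisfies $\psi(r+jh)\lambda(j)=1$ for $j=0,1,2$, but not for $j=3$.

Use the 3-subset inputs with $\rho=R-3h$ and all labels equal to 1. By (7), the vector $(\lambda(|A\cap B|))_A$ lies in the range of $\mathbf X$. At $\boldsymbol\theta(r,3h\mathbf z_B)$, the range of the dual matrix therefore contains
$$
\big(\psi(r+h|A\cap B|)\,\lambda(|A\cap B|)-1\big)_A,
$$
which is a nonzero multiple of $\mathbf e_B$. Row $B$ thus has leverage score 1, so $\tau_B\ge\beta/(d+1)$. Summing over $B$ proves the claim. ∎

This covers the choice $c_1=1$, $c_2=2$ used in their regression experiments. For that activation, their leverage score bound can ask for $\Omega(d^4)$ samples at fixed accuracy, although $\mathcal O(d\log d)$ suffice.

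**Label-blind Selection.** The lifted scores use the labels. For SiLU and GELU this is necessary, so the quadratic bound does not extend to one-shot active learning.

**Proposition 4.2.** Let $\phi$ be SiLU or GELU, $R>|t_0|$, $\mathcal C=\mathcal B_R$ and $d\ge4$. Consider a randomized procedure that selects at most $\binom{d-1}{3}/10$ points using only $\mathbf X$, reads their labels, and outputs a parameter. On some dataset with optimal loss zero, its output has positive loss with probability at least $0.45$.

*Proof.* In both examples, $\phi''$ is a product of two factors that are positive and have positive derivative at $t_0$. Hence $\phi'''(t_0)>0$.

Choose points $b\pm h$ close to $t_0$, with $h>0$ and $\phi(b-h)=\phi(b+h)$. The function $G(u)=\phi(b+u)-\phi(b-u)$ vanishes at $-h,0,h$. Since $G'''>0$ on $[-h,2h]$, Rolle's theorem gives $G(2h)\ne0$.

Use the 3-subset inputs with a fixed $\rho\in(|t_0|,R)$. By (7), the two parameters $\boldsymbol\theta(b\mp h,\pm3h\mathbf z_B)$ generate the labels $\phi(b\pm h(|A\cap B|-1))$. These two label vectors differ only at $A=B$.

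Some $B$ is left unselected with probability at least $0.9$. On that event the procedure sees the same labels in both datasets, and its output fits at most one of them exactly. ∎

**Two-layer Networks.** For networks, even a monotone activation forces the exponent to grow with the width.

**Proposition 4.3.** Suppose that $\phi$ is not a polynomial and $1\le m<d$. Consider the residuals $\sum_{j=1}^ma_j\phi(\langle\mathbf x_i,\boldsymbol\theta_j\rangle)-y_i$, with the parameters restricted to any ball about the origin. There is a dataset of $\binom{d-1}{m}$ points with optimal loss zero on which every weighted proper subset has a minimizer with positive full loss.

*Proof.* Let $(r,h)$ range over any neighborhood of the origin. We claim that the vectors $(\phi(r+lh))_{l=0}^m$ span $\mathbb R^{m+1}$. Indeed, suppose that $\sum_l\xi_l\phi(r+lh)\equiv0$. Differentiating $e$ times in $h$ at $h=0$ gives $\phi^{(e)}(r)\sum_l\xi_ll^e\equiv0$. No derivative of $\phi$ vanishes identically, so the Vandermonde system forces $\boldsymbol\xi=\mathbf0$.

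Complete the all-ones vector to a basis with $m$ of these vectors. Expanding the last coordinate vector in this basis gives coefficients $a_j$ and $y$ such that
$$
\sum_{j=1}^ma_j\phi(r_j+lh_j)-y
$$
vanishes for $l=0,\dots,m-1$ but not for $l=m$. We may scale the $a_j$ and $y$ to be arbitrarily small.

Use the $m$-subset inputs with constant label $y$. One neuron with a small constant preactivation fits all the labels. By (7), each $B$ also has a network that fits every label except the one at $B$. ∎

For $m=\lfloor d/2\rfloor$, this lower bound is $2^{\Omega(\sqrt p)}$ in the number $p=m(d+1)$ of parameters.

## 5 Conclusions and Further Thoughts

For the standard smooth activations, the power of $d$ needed for relative error equals the valency of the activation. It is attained by dividing each residual by its own zeros and sampling the resulting polynomials by leverage scores.

Three questions remain open.

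- Our bounds match only when the valency is attained by a progression. For unevenly spaced level sets, the problem resembles that of bounding the rank of matrices with few distinct entries, where arithmetic relations among the entries matter (Bukh, 2017).
- The factor $\log d/\varepsilon^2$ is proved necessary only for independent sampling, and with a finite constraint set. Other weighted subsets, or convex constraint sets, might save part of it.
- We have not optimized the dependence of the constants on $R$.

## A Appendix

### A.1 Proof of Proposition 3.1

Let $I=[-R,R]$ and $Y=2\max_I|\phi|$. For $|y|\ge Y$, take $P_y=y/2$ and $g_y=4(1-\phi/y)^2$. These functions $g_y$ take values in $[1,9]$ and are uniformly Lipschitz. By compactness, it remains to obtain uniform constants in a neighborhood of each $y_0\in[-Y,Y]$.

Let $\Omega_\eta$ be the open complex $\eta$-neighborhood of $I$. Choose $\eta>0$ so that $\phi$ is holomorphic near $\overline\Omega_{2\eta}$ and all zeros of $\phi-y_0$ in $\overline\Omega_{2\eta}$ lie in $I$. There are $k\le\nu$ such zeros, counted with multiplicity. Let $2\gamma>0$ be the minimum of $|\phi-y_0|$ on $\overline\Omega_{2\eta}\setminus\Omega_\eta$.

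Take a real $y$ with $|y-y_0|<\gamma$. Then $|\phi-y|>\gamma$ on $\overline\Omega_{2\eta}\setminus\Omega_\eta$. By Rouché's theorem, $\phi-y$ has exactly $k$ zeros in $\Omega_{2\eta}$, and all of them lie in $\Omega_\eta$. They are closed under conjugation, so the monic polynomial $P$ with these zeros is real.

The function $U=(\phi-y)/P$ is holomorphic and has no zeros on $\overline\Omega_{2\eta}$. On the boundary, $\eta^k\le|P|\le(2R+4\eta)^k$. Hence $m_0\le|U|\le m_1$ on the boundary, with positive constants independent of $y$. The maximum principle, applied to $U$ and $1/U$, extends these bounds to $\Omega_{2\eta}$. Cauchy's estimate then gives $|U'|\le m_1/\eta$ on $I$. Take $P_y=m_0P$ and $g_y=U^2/m_0^2$. ∎

### A.2 Proof of Proposition 3.2

We use three standard inequalities. Below, $\xi_j$ and $\xi_j'$ are independent uniform signs. By continuity, all suprema may be taken over countable sets.

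- **Vector contraction** (Maurer, 2016). Suppose that $|F_j(\omega)-F_j(\omega')|\le L\|\mathbf G_j(\omega)-\mathbf G_j(\omega')\|$ for maps $\mathbf G_j$ into $\mathbb R^2$. Then
$$
\mathbb E\sup_\omega\sum_j\xi_jF_j(\omega)\le\sqrt2L\,\mathbb E\sup_\omega\sum_j\big(\xi_jG_{j1}(\omega)+\xi_j'G_{j2}(\omega)\big).
$$
- **Matrix Bernstein** (Tropp, 2015). Let $\mathbf S_j$ be independent, centered, symmetric $M\times M$ matrices with $\|\mathbf S_j\|\le L$ and $\|\sum_j\mathbb E\mathbf S_j^2\|\le V$. Then
$$
\mathbb E\Big\|\sum_j\mathbf S_j\Big\|\le\sqrt{2V\log(2M)}+\tfrac13L\log(2M).
$$
- **Talagrand's inequality** (Bousquet, 2002). Let $Z$ be the supremum of absolute centered sums of $s$ i.i.d. terms, over functions with values in $[0,K]$ and variance at most $V$. With probability at least $1-\delta$,
$$
Z\le2\,\mathbb EZ+\sqrt{2sV\log(1/\delta)}+\tfrac43K\log(1/\delta).
$$

The main observation is that $a\,g_y(t)$ is a Lipschitz function of the pair $(a,at)$. For $a,a'\ge0$ and $|t|,|t'|\le R$,
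$$
\begin{aligned}
|a\,g_y(t)-a'g_y(t')|&\le K|a-a'|+Ka'|t-t'|\\
&\le K(1+R)|a-a'|+K|at-a't'|.
\end{aligned}
$$
Conditionally on the sample, we can therefore apply vector contraction with $L=K(2+R)$, $F_j=H_{i_j}$ and
$$
\mathbf G_j(\mathbf v,\boldsymbol\theta)=\langle\mathbf u_{i_j},\mathbf v\rangle^2\,\big(1,\ \langle\mathbf x_{i_j},\boldsymbol\theta\rangle\big).
$$

Put $\mathbf b_i=\mathbf u_i\otimes(1,\mathbf x_i)$ and $\mathbf W=\sum_j\xi_j\mathbf b_{i_j}\mathbf b_{i_j}^\top$. With $\mathbf p=\mathbf v\otimes(1,\mathbf 0)$ and $\mathbf p'=\mathbf v\otimes(0,\boldsymbol\theta)$, we have
$$
\sum_j\xi_jG_{j1}=\mathbf p^\top\mathbf W\mathbf p\le\|\mathbf W\|,\qquad
\sum_j\xi_jG_{j2}=\mathbf p^\top\mathbf W\mathbf p'\le R\|\mathbf W\|.
$$
Symmetrization costs a factor 2. Removing the absolute value costs another factor 2, because the class contains the zero function. Thus
$$
\mathbb EZ\le4\sqrt2\,K(2+R)(1+R)\,\mathbb E\|\mathbf W\|.
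$$

Since $\|\mathbf x_i\|\le1$, we have $\|\mathbf b_i\|^2\le2$ and $\mathbf b_i\mathbf b_i^\top\preceq2\,\mathbf u_i\mathbf u_i^\top\otimes\mathbf I$. By (4), $\mathbb E\,\mathbf b_{i_j}\mathbf b_{i_j}^\top\preceq(2/D)\mathbf I$. Matrix Bernstein therefore applies to $\mathbf W$ with $L=2$, $V=4s/D$ and $M=D(d+1)$.

Finally, $0\le H_i\le K$, and (4) gives $\mathbb EH_{i_j}^2\le K^2/D$. Let $\Lambda=\log(2D(d+1)/\delta)$. Talagrand's inequality yields
$$
Z\le C\big(\sqrt{s\Lambda/D}+\Lambda\big)
$$
with probability at least $1-\delta$. The right side is at most $\varepsilon s/D$ once $s\ge C'D\Lambda/\varepsilon^2$. Since $D\le(d+1)^\nu$, we have $\Lambda=\mathcal O(\log(d/\delta))$. ∎

### A.3 Proof of Proposition 3.3

Let $n_A$ be the number of times $A$ is drawn, and let $\mu_A=s\tau_A$. Condition (8) requires $n_A\ge1$ for every $A$. If some $\mu_A\le1/2$, Markov's inequality finishes the proof. Assume from now on that every $\mu_A>1/2$. Then $w_A=n_A/\mu_A$.

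We use two facts about a binomial variable $T$ with success probability $\tau$ and mean $\mu$.

- If $\mu>1$, then $\Pr(T\ge\mu)>1/4$ (Greenberg and Mohri, 2014). This also holds for $1/2<\mu\le1$, since then $\Pr(T\ge1)\ge1-e^{-1/2}$.
- If $\tau,\gamma\in(0,1/2]$ and $\gamma^2\mu\ge3$, then $\Pr(T\le(1-\gamma)\mu)\ge e^{-9\gamma^2\mu}$ (Klein and Young, 2015).

Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). Consequently, each of the two sums of indicators below has variance at most its mean.

*Many weights are at least 1.* The expected number of indices with $w_A\ge1$ is at least $N/4$. By Chebyshev's inequality, there are at least $N/5$ of them, except with probability at most $100/N$.

*Some weight is small.* At least $N/2$ indices have $\tau_A\le2/N$. Fix one of them. If $\mu_A<12$, then $\Pr(n_A=0)\ge e^{-2\mu_A}\ge e^{-24}$. Otherwise, apply the second fact with $\gamma=\max\{20\varepsilon,\sqrt{3/\mu_A}\}\le1/2$. Since $\mu_A\le2s/N$, both cases give
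$$
\Pr(w_A\le1-20\varepsilon)\ge e^{-27}\exp(-7200\,\varepsilon^2s/N)\ge e^{-27}N^{-1/2}.
$$
By Chebyshev's inequality, $w_{\min}\le1-20\varepsilon$, except with probability at most $2e^{27}/\sqrt N$.

When both events occur,
$$
\bar w\ge w_{\min}+(1-w_{\min})/5\ge w_{\min}+4\varepsilon.
$$
It follows that
$$
(1-4\varepsilon)\bar w\ge w_{\min}+4\varepsilon(1-4\varepsilon-w_{\min})\ge w_{\min},
$$
so (8) fails. The two exceptional probabilities sum to less than $1/2$ for large $N$. ∎
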